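# Removing an Edge from the Bethe Approximation: How One Comparison Determines the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe free energy is the variational objective behind belief propagation. Leisenberger, Pernkopf, and Knoll proved that deleting an edge of coupling strength $J_{ij}$ from an Ising model changes this objective by a function with infimum $-|J_{ij}|$ and supremum $|J_{ij}|$. Their proof classifies the stationary points of that function and then analyzes its boundary values. In this work, we prove the full theorem in a few lines by comparing the optimal joint distribution on the edge with the independent one. We use only a derivative in one variable and the nonnegativity of mutual information. We also give self-contained proofs of their three other theorems on edge removal.

## 1 INTRODUCTION

Belief propagation (BP) estimates the marginals and the partition function of a graphical model. Its fixed points are the stationary points of the Bethe free energy (Yedidia et al., 2005). One can therefore study a modification of the model through its effect on this function.

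Leisenberger et al. (2022) did so for the removal of an edge. Their main theorem says that the resulting change in the Bethe free energy, as a function of the singleton marginals, has $L^\infty$-norm exactly $|J_{ij}|$. The proof rests on five lemmas. These compute a gradient and a Hessian, solve a nonlinear system, identify its solution as a saddle point, and evaluate limits along the boundary.

Here we avoid that analysis. The change in question is a minimum over all joint distributions of two spins with given marginals. The independent distribution bounds it from above, and dropping the mutual information bounds it from below. Both bounds are averages of $-J_{ij}x_ix_j$, and they meet when the spins become deterministic.

We apply this comparison to two questions: (i) How much can the Bethe free energy change when an edge is removed? (ii) What follows for the Bethe partition function?

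Sec. 2 fixes the notation and reviews earlier work, Sec. 3 states the results, and Sec. 4 concludes. The proofs are in Appendix A, whose first two entries are the whole proof of the main theorem. Appendix B is needed only for question (ii).

## 2 BACKGROUND

This section recalls the Ising model and its Bethe approximation, and then describes the work that we build on.

### 2.1 PROBABILISTIC GRAPHICAL MODELS

Let $\mathcal G=(\mathbf X,\mathbf E)$ be a finite undirected graph in which node $i$ has degree $d_i$ and carries a spin $X_i\in\{+1,-1\}$. The Ising model with couplings $J_{ij}\neq0$ and local fields $\theta_i\in\mathbb R$ has energy and partition function

$$E(\boldsymbol x)=-\sum_{(i,j)\in\mathbf E}J_{ij}x_ix_j-\sum_i\theta_ix_i,\qquad \mathcal Z=\sum_{\boldsymbol x}e^{-E(\boldsymbol x)}.$$

The model is *unidirectional* if all $J_{ij}>0$ and the fields are either all nonnegative or all nonpositive.

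### 2.2 BETHE APPROXIMATION

Each node has a pseudo-marginal $\tilde P_i$ with $\tilde P_i(+1)=q_i\in(0,1)$. Each edge has a joint probability table with these marginals:

| $\tilde P_{ij}$ | $X_j=+1$ | $X_j=-1$ |
|---|---|---|
| $X_i=+1$ | $\xi_{ij}$ | $q_i-\xi_{ij}$ |
| $X_i=-1$ | $q_j-\xi_{ij}$ | $1+\xi_{ij}-q_i-q_j$ |

The four entries are positive exactly when

$$\max(0,q_i+q_j-1)<\xi_{ij}<\min(q_i,q_j).\tag{1}$$

These constraints define the open *local polytope* $\mathbb L$. We write

$$m_i=\mathbb E[X_i]=2q_i-1,\qquad c_{ij}=\mathbb E[X_iX_j]=1+4\xi_{ij}-2q_i-2q_j.$$

With $\mathcal S_i$ and $\mathcal S_{ij}$ the entropies of $\tilde P_i$ and $\tilde P_{ij}$, the *Bethe free energy* is

$$\mathcal F_B=-\sum_{(i,j)\in\mathbf E}\big(J_{ij}c_{ij}+\mathcal S_{ij}\big)+\sum_i\big((d_i-1)\mathcal S_i-\theta_im_i\big).\tag{2}$$

Let $\xi_{ij}^*(q_i,q_j)$ be the solution of $\partial\mathcal F_B/\partial\xi_{ij}=0$ in the interval (1), and let $c_{ij}^*$ be the corresponding value of $c_{ij}$. The proof of Lemma 1 shows that this solution exists, is unique, and minimizes $\mathcal F_B$ over $\xi_{ij}$. We do not need its usual expression by radicals.

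Substituting $\xi^*_{ij}$ on every edge makes $\mathcal F_B$ a function on the *Bethe box* $\mathbb B=(0,1)^{|\mathbf X|}$. The *Bethe partition function* is given by

$$-\log\mathcal Z_B=\min_{\mathbb L}\mathcal F_B=\min_{\mathbb B}\mathcal F_B .$$

The minimum is attained (Lemma 2, Appendix B).

### 2.3 RELATED WORK

Theorems 1–4 and Corollary 1 below are due to Leisenberger et al. (2022), and we follow the numbering of the submitted version of their paper. We know of no proof of Theorem 1 other than theirs. Edge deletion has also been used to correct partition function estimates (Choi and Darwiche, 2008) and to decompose the error of the Bethe approximation (Watanabe, 2026).

The ingredients of our proof are classical. Welling and Teh (2001) eliminated $\xi_{ij}$ by minimization. Weller and Jebara (2013), following Korč et al. (2012), wrote each edge term as a convex program with fixed marginals in order to compute its second derivatives. Product distributions are the trial distributions of mean field theory. The closest argument is that of Wolf et al. (2008), who bounded the mutual information of a thermal state by comparing its free energy with that of the product of its marginals. The upper bound in Lemma 1 is this comparison for two spins. Our contribution is to observe that it replaces the analysis of stationary points in the proof of Theorem 1.

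Theorem 4 also involves the inequality $\mathcal Z_B\le\mathcal Z$, which Ruozzi (2012) proved for all attractive binary models. For unidirectional models, the earlier argument of Sudderth et al. (2007), based on the loop series of Chertkov and Chernyak (2006), suffices. We reproduce it in Appendix B.

## 3 THEORETICAL ANALYSIS

We first define the change caused by removing an edge, then enclose it between two averages, and finally state the consequences.

### 3.1 PROBLEM SPECIFICATION

Remove an edge $(i,j)$, and denote the Bethe free energy and Bethe partition function of the new model by $\mathcal F_B^{\setminus(i,j)}$ and $\mathcal Z_B^{\setminus(i,j)}$. By (2), the *Bethe free energy difference* is

$$\Delta\mathcal F_B^{(i,j)}:=\mathcal F_B-\mathcal F_B^{\setminus(i,j)}=I_{ij}-J_{ij}c_{ij},\tag{3}$$

where $I_{ij}=\mathcal S_i+\mathcal S_j-\mathcal S_{ij}\ge0$ is the mutual information of the table $\tilde P_{ij}$.

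This function has two domains. On the *sliced local polytope* $\mathbb L^{(i,j)}$, the triple $(q_i,q_j,\xi_{ij})$ ranges over all positive tables. On the *sliced Bethe box* $\mathbb B^{(i,j)}=(0,1)^2$, one sets $\xi_{ij}=\xi_{ij}^*$. The main problem is to find the infimum and supremum of (3) on $\mathbb B^{(i,j)}$.

### 3.2 THE BETHE ENERGY DIFFERENCE

The main theorem needs one auxiliary result.

**Lemma 1.** *At every point of $\mathbb B^{(i,j)}$,*

$$-J_{ij}\,c_{ij}^*\;\le\;\Delta\mathcal F_B^{(i,j)}(q_i,q_j)\;<\;-J_{ij}\,m_im_j.\tag{4}$$

In particular, $\Delta\mathcal F_B^{(i,j)}$ is negative wherever $J_{ij}m_im_j\ge0$. This includes Lemma 6 of Leisenberger et al. (2022).

### 3.3 MAIN RESULTS

We begin with the main theorem.

**Theorem 1.** *For every edge $(i,j)$, attractive or repulsive,*

$$\inf_{\mathbb B^{(i,j)}}\Delta\mathcal F_B^{(i,j)}=-|J_{ij}|,\qquad \sup_{\mathbb B^{(i,j)}}\Delta\mathcal F_B^{(i,j)}=|J_{ij}|,\qquad \big\|\Delta\mathcal F_B^{(i,j)}\big\|_{L^\infty}=|J_{ij}|.$$

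*Neither the infimum nor the supremum is attained.*

This identifies the edges whose removal disturbs the Bethe free energy least.

**Corollary 1.** *An edge minimizes $\|\Delta\mathcal F_B^{(i,j)}\|_{L^\infty(\mathbb B^{(i,j)})}$ if and only if it minimizes $|J_{ij}|$.*

The mean squared error selects the same edges.

**Theorem 2.** *An edge minimizes $\|\Delta\mathcal F_B^{(i,j)}\|_{L^2(\mathbb L^{(i,j)})}$ if and only if it minimizes $|J_{ij}|$.*

The last two results concern the partition function.

**Theorem 3.** *For every model and every edge,*

$$\Big|\log\big(\mathcal Z_B/\mathcal Z_B^{\setminus(i,j)}\big)\Big|<|J_{ij}|.$$

**Theorem 4.** *For every unidirectional model and every edge,*

$$|\mathcal Z-\mathcal Z_B|<\big|\mathcal Z-\mathcal Z_B^{\setminus(i,j)}\big|.$$

## 4 CONCLUSION

The Bethe free energy difference lies between two averages of the removed interaction, and this determines its infimum and supremum. The proof needs no formula for $\xi_{ij}^*$, no derivative in $q_i$ or $q_j$, no limit of the mutual information, and no distinction between attractive and repulsive edges.

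The argument also applies to a positive pairwise potential $\Phi_{ij}$ on arbitrary finite state spaces. There the difference is the minimum of $I_{ij}-\mathbb E[\log\Phi_{ij}]$ over all tables with given marginals. It lies between the averages of $-\log\Phi_{ij}$ under the optimal and the independent table. Both averages tend to $-\log\Phi_{ij}(s,t)$ as the marginals concentrate on states $s$ and $t$. Its infimum and supremum are therefore $-\max\log\Phi_{ij}$ and $-\min\log\Phi_{ij}$.

## APPENDIX A – PROOFS

### PROOF OF LEMMA 1

Fix $q_i,q_j$ and let $g(\xi)=I_{ij}-J_{ij}c_{ij}$ for $\xi=\xi_{ij}$ in the interval (1). Then

$$\frac{\partial\mathcal F_B}{\partial\xi_{ij}}=g'(\xi)=\log\frac{\xi\,(1+\xi-q_i-q_j)}{(q_i-\xi)(q_j-\xi)}-4J_{ij}.\tag{5}$$

The numerator increases from $0$ and the denominator decreases to $0$, so $g'$ increases strictly from $-\infty$ to $+\infty$. It has exactly one zero $\xi_{ij}^*$, which is the unique minimizer of $g$.

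At $\xi=q_iq_j$ the spins are independent, so $I_{ij}=0$ and $c_{ij}=m_im_j$. This point is not the minimizer, because $g'(q_iq_j)=-4J_{ij}\ne0$. Since mutual information is nonnegative,

$$-J_{ij}c_{ij}^*\le g(\xi_{ij}^*)<g(q_iq_j)=-J_{ij}m_im_j.\qquad\square$$

### PROOF OF THEOREM 1

Both $c_{ij}^*$ and $m_im_j$ are averages of $X_iX_j=\pm1$ under positive tables, so they lie in $(-1,1)$. By (4), $|\Delta\mathcal F_B^{(i,j)}|<|J_{ij}|$ everywhere on $\mathbb B^{(i,j)}$.

Now let $(m_i,m_j)$ tend to a corner $(s,t)\in\{+1,-1\}^2$. Under any table with these marginals,

$$\Pr(X_iX_j\ne st)\le\tilde P_i(-s)+\tilde P_j(-t)\longrightarrow0.$$

Hence both averages tend to $st$, and (4) gives $\Delta\mathcal F_B^{(i,j)}\to-st\,J_{ij}$. The choices $st=\pm1$ yield the limits $-|J_{ij}|$ and $|J_{ij}|$. $\square$

### PROOF OF COROLLARY 1

By Theorem 1, the two quantities being minimized are equal. $\square$

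### PROOF OF THEOREM 2

We use the same symmetry as Leisenberger et al. (2022), applied to the whole domain at once. Exchanging the columns of the table is the affine involution

$$(q_i,q_j,\xi_{ij})\mapsto(q_i,\,1-q_j,\,q_i-\xi_{ij})$$

of $\mathbb L^{(i,j)}$. It preserves volume and $I_{ij}$, and it negates $c_{ij}$. Thus $I_{ij}c_{ij}$ has integral zero, and (3) gives

$$\big\|\Delta\mathcal F_B^{(i,j)}\big\|_{L^2}^2=\int_{\mathbb L^{(i,j)}}I_{ij}^2+J_{ij}^2\int_{\mathbb L^{(i,j)}}c_{ij}^2 .$$

Both integrals are finite, positive, and the same for every edge. $\square$

### PROOF OF THEOREM 3

Let $\boldsymbol q$ minimize $\mathcal F_B$ and let $\boldsymbol q'$ minimize $\mathcal F_B^{\setminus(i,j)}$ on $\mathbb B$ (Lemma 2). Evaluating each function at the minimizer of the other gives

$$\Delta\mathcal F_B^{(i,j)}(q_i,q_j)\;\le\;\mathcal F_B(\boldsymbol q)-\mathcal F_B^{\setminus(i,j)}(\boldsymbol q')\;\le\;\Delta\mathcal F_B^{(i,j)}(q_i',q_j').\tag{6}$$

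The middle term is $\log(\mathcal Z_B^{\setminus(i,j)}/\mathcal Z_B)$. The outer terms lie in $(-|J_{ij}|,|J_{ij}|)$ by Theorem 1. $\square$

### PROOF OF THEOREM 4

Flipping all spins if necessary, assume that all fields are nonnegative. By Lemma 3, applied to the new model, we may choose $\boldsymbol q'$ in (6) with $m_i',m_j'\ge0$. The right-hand side of (6) is then negative by Lemma 1. Together with Lemma 4, this gives

$$\mathcal Z_B^{\setminus(i,j)}<\mathcal Z_B\le\mathcal Z.\qquad\square$$

## APPENDIX B – RESULTS FROM RELATED WORK

The following facts are known. We include proofs so that Theorems 3 and 4 are also self-contained.

**Lemma 2** (Yedidia et al., 2005; Weller and Jebara, 2013). *The function $\mathcal F_B$ attains its minimum on $\mathbb B$, and hence on $\mathbb L$.*

*Proof.* Since $g''>0$, the zero $\xi_{ij}^*$ of (5) depends smoothly on $(q_i,q_j)$. In the optimal table, put $r=\tilde P_{ij}(-1,+1)/\tilde P_{ij}(-1,-1)$. By (5), $\tilde P_{ij}(+1,+1)/\tilde P_{ij}(+1,-1)=e^{4J_{ij}}r$. The chain rule and $g'(\xi_{ij}^*)=0$ give

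$$\frac{\partial}{\partial q_i}\Delta\mathcal F_B^{(i,j)}=2J_{ij}+\log\frac{(1-q_i)\,\tilde P_{ij}(+1,-1)}{q_i\,\tilde P_{ij}(-1,-1)}=2J_{ij}+\log\frac{1+r}{1+e^{4J_{ij}}r},$$

which has absolute value at most $2|J_{ij}|$. Moreover,

$$\mathcal F_B=\sum_{(i,j)\in\mathbf E}\Delta\mathcal F_B^{(i,j)}-\sum_i(\theta_im_i+\mathcal S_i).$$

So $\partial\mathcal F_B/\partial q_i$ differs from $\log\frac{q_i}{1-q_i}$ by a bounded function. For a small enough $\delta>0$, moving each coordinate to the nearest point of $[\delta,1-\delta]$ therefore never increases $\mathcal F_B$. The claim follows by compactness. $\square$

**Lemma 3** (cf. Koehler, 2019; Knoll et al., 2021). *If all $J_{ij}>0$ and all $\theta_i\ge0$, then $\mathcal F_B$ has a global minimizer with all $m_i\ge0$.*

*Proof.* Take a minimizer and write its tables as

$$\tilde P_{ij}(x_i,x_j)=\tfrac14(1+m_ix_i+m_jx_j+c_{ij}x_ix_j).\tag{7}$$

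Replace every $m_i$ and $c_{ij}$ by its absolute value. In (2), no energy term increases and no $\mathcal S_i$ changes. It remains to show that each table stays positive and that its entropy does not decrease.

Put $(a,b,c)=(|m_i|,|m_j|,|c_{ij}|)$. Among the eight numbers $\frac14(1\pm a\pm b\pm c)$, the new table consists of the four with an even number of minus signs. If $m_im_jc_{ij}\ge0$, the old table has the same entries. Otherwise it consists of the other four, including the smallest, $\frac14(1-a-b-c)$. All eight are then positive. With $\phi(y)=-\frac y4\log\frac y4$, the fundamental theorem of calculus gives

$$\mathcal S_{ij}^{\rm new}-\mathcal S_{ij}^{\rm old}=\int_{-a}^{a}\int_{-b}^{b}\int_{-c}^{c}\phi'''(1+u+v+w)\,dw\,dv\,du .$$

This is positive because $\phi'''(y)=1/(4y^2)$. $\square$

**Lemma 4** (Sudderth et al., 2007; Ruozzi, 2012). *If all $J_{ij}>0$ and all $\theta_i\ge0$, then $\mathcal Z_B\le\mathcal Z$.*

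*Proof.* Let $\tilde P$ be the minimizer from Lemma 3, and set

$$W(\boldsymbol x)=\prod_i\tilde P_i(x_i)\prod_{(i,j)\in\mathbf E}\frac{\tilde P_{ij}(x_i,x_j)}{\tilde P_i(x_i)\tilde P_j(x_j)}.$$

Let $\delta_{\boldsymbol x}$ denote the node and edge marginals of the point mass at $\boldsymbol x$. Since $\mathbb L$ is open, the derivative of $\mathcal F_B$ at $\tilde P$ in the direction $\delta_{\boldsymbol x}-\tilde P$ vanishes. By (2), this derivative equals $E(\boldsymbol x)+\log W(\boldsymbol x)-\mathcal F_B(\tilde P)$. Hence $e^{-E(\boldsymbol x)}=\mathcal Z_BW(\boldsymbol x)$.

Now let the spins be independent with laws $\tilde P_i$, and put $Y_i=m_i-X_i$. Summing over $\boldsymbol x$ and using (7) gives

$$\frac{\mathcal Z}{\mathcal Z_B}=\mathbb E\prod_{(i,j)\in\mathbf E}(1+\beta_{ij}Y_iY_j),\qquad \beta_{ij}=\frac{c_{ij}^*-m_im_j}{(1-m_i^2)(1-m_j^2)}.$$

By (4), each $\beta_{ij}$ is positive. Since $m_i\ge0$, we also have, for every $k\ge1$,

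$$\mathbb E[Y_i^k]=\tfrac12(1-m_i^2)\big((m_i+1)^{k-1}-(m_i-1)^{k-1}\big)\ge0.$$

When the product is expanded, the constant term is $1$ and every other term has nonnegative expectation. Thus $\mathcal Z/\mathcal Z_B\ge1$. $\square$
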